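# PRIORS WHOSE POSTERIOR DISTRIBUTIONS STAY UNIFORMLY WITHIN $c/n$ OF THE BAYESIAN BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

*Abstract.* Under a mixture of Dirichlet processes with total masses at most $c$, the posterior given $n$ observations can be coupled with the Bayesian bootstrap at expected total variation distance at most $c/n$. We find all priors for which this holds for every $n$ and almost every sample. They are the priors whose posterior mean is always within $c/n$ of the empirical distribution. They are also the priors whose probabilities grow by at most a factor $\exp\{c(\sup g-\inf g)\}$ when the random distribution is tilted by $e^g$. The class contains priors singular to every mixture of Dirichlet processes. For each prior in the class, the posterior given independently right censored data is, on $[0,\tau]$, within $c\hat S_n(\tau-)/r$ of the censored data Bayesian bootstrap, where $\hat S_n$ is the Kaplan-Meier estimator and $r\ge1$ is the number at risk at $\tau$. For an arbitrary prior on the line and complete data, the Brownian bridge approximation holds in expected supremum distance, uniformly over almost all samples, if and only if the posterior mean is uniformly within $o(n^{-1/2})$ of the empirical distribution function.

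*Key words and phrases:* Bayesian bootstrap, Bernstein-von Mises theorem, exponential tilting, mixtures of Dirichlet processes, Pólya urn, right censored data.

## 1. Introduction

The Bayesian bootstrap of Rubin (1981) is a standard reference point for nonparametric posterior distributions. Its large sample theory is due to Lo (1987) for complete data and Lo (1993) for censored data. Brunner and Lo (1996) carried this theory over to mixtures of conjugate priors. For a mixture of Dirichlet processes whose shape measures have total mass at most $c$, they constructed a posterior draw and a Bayesian bootstrap draw at expected distance at most $c/n$, whatever the data; see their inequality (2.1). They state the bound for distribution functions, but their construction gives it in total variation as well.

In this paper we ask which priors satisfy that inequality. Its proof uses the gamma process representation of a Dirichlet posterior, so one might expect few other examples. In fact conjugacy plays no role. The inequality holds if and only if it holds for the means of the two random distributions, and this happens if and only if the prior satisfies a Lipschitz condition under exponential tilting. The constant $c$ is the same in all three statements. The reason is that a posterior draw is the limiting empirical distribution of a sequence generated from successive posterior means, while a bootstrap draw is the limit of a Pólya urn. The two sequences can be run side by side and their disagreements counted.

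Work since 1996 has mostly supplied sufficient conditions. Gaussian limits are known for neutral to the right priors (Kim and Lee (2004)), priors on densities (Castillo and Nickl (2014)) and Pitman-Yor priors (Franssen and van der Vaart (2021)). Ray and van der Vaart (2021) obtained the rate $n^{-1/2}\log n$ for a Dirichlet prior, and Catalano and Lavenant (2023) studied transport distances between posteriors built from completely random measures. Closest to our question, Berti, Crimaldi, Pratelli and Rigo (2009) proved that posterior means and empirical distributions merge at rate $1/n$ for priors having a suitable density with respect to a Dirichlet process. The martingale in Lemma 2.1 below appears in their proof. We know of no earlier characterization of the priors obeying the inequality of Brunner and Lo.

Some of our tools also have a history. Quasi-invariance of gamma and Dirichlet processes under tilting was studied by Tsilevich, Vershik and Yor (2001), and Handa (2002) related quasi-invariance to reversibility of Fleming-Viot processes. Stability of the prior under a change of variables is a main hypothesis in Castillo and Rousseau (2015). Derivatives of a prior density are used to bound distances between posterior laws by Ley, Reinert and Swan (2017), and distances to normality by Rosa (2026).

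Section 2 proves the characterization. It also shows that the gamma process in the construction of Brunner and Lo reappears, in the limit, for every prior in the class. Section 3 gives a finite sample bound for right censored data with the same constant. Section 4 treats the uniform norm and gives a necessary and sufficient condition for the Brownian bridge approximation to hold uniformly in the data.

The remainder of this section sets up the coupling. The sample space $\mathcal X$ is a standard Borel space. After a Borel isomorphism we may take it to be a compact metric space, so that the set $\Theta$ of probability measures on $\mathcal X$ is weakly compact. The model is

$$\mathcal L\{F\}=\pi,\qquad X_1,X_2,\ldots\mid F\ \text{ are iid } F. \tag{1.1}$$

Write $\mu(g)=\int g\,d\mu$, $\|\mu\|=\sup_A|\mu(A)|$ and $\operatorname{osc}g=\sup g-\inf g$. On signed measures of total mass zero, $\|\cdot\|$ is weakly lower semicontinuous and $|\mu(g)|\le\|\mu\|\operatorname{osc}g$.

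Given $\boldsymbol x=(x_1,\ldots,x_n)$, let $E_{\boldsymbol x}$ denote posterior expectation, $P_n=E_{\boldsymbol x}F$ the posterior mean, and $\hat F_n$ the empirical distribution. Put $M_n=n(P_n-\hat F_n)$ and $M_0=0$. The Bayesian bootstrap is $D_n=\sum_iZ_i\delta_{x_i}/\sum_iZ_i$, where the $Z_i$ are iid standard exponential. Define

$$W_n=\inf E\|F-D_n\|,$$

the infimum being over couplings of $\mathcal L\{F\mid\boldsymbol x\}$ and $\mathcal L\{D_n\mid\boldsymbol x\}$. Since $D_n$ has mean $\hat F_n$, Jensen's inequality gives

$$\|M_n\|\le nW_n. \tag{1.2}$$

The following lemma goes in the opposite direction. The set $I$ is needed only for censored data.

**Lemma 1.1.** *Let $r\ge1$, and let $I$ be a finite set of integers greater than $r$. Let $T_1,T_2,\ldots$ be a random sequence in which $T_i$ is a constant for $i\le r$ and for $i\in I$. Suppose that its empirical distributions $G_m$ converge weakly to $F$ almost surely, and that*

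$$E\,\|\mathcal L\{T_{m+1}\mid T_1,\ldots,T_m\}-G_m\|\le c/m\qquad(m\ge r,\ m+1\notin I). \tag{1.3}$$

*Define an urn sequence by $T_i'=T_i$ for $i\le r$ and $i\in I$, every other $T'_{m+1}$ being drawn at random from $T_1',\ldots,T_m'$. Let $D$ be the limit of its empirical distributions $G_m'$. Then $F$ and $D$ can be coupled so that*

$$E\|F-D\|\le\frac cr\prod_{i\in I}\Big(1-\frac1i\Big). \tag{1.4}$$

**Proof.** Beyond the last index in $I$ the second sequence is a Pólya urn, so $D$ exists (Blackwell and MacQueen (1973)).

Suppose both sequences have been constructed up to $m\ge r$, and $m+1\notin I$. Draw $(T_{m+1},Y)$ from a maximal coupling of $\mathcal L\{T_{m+1}\mid T_1,\ldots,T_m\}$ and $G_m$. Choose $J$ uniformly among the $i\le m$ with $T_i=Y$, and set $T'_{m+1}=T'_J$. Given the past, $J$ is uniform on $\{1,\ldots,m\}$. Hence both sequences have the required laws.

Let $N_m=\#\{i\le m:T_i\ne T_i'\}$ and $u_m=(EN_m+c)/m$, so that $u_r=c/r$. If $m+1\notin I$, a new disagreement requires $T_{m+1}\ne T_J$ or $T_J\ne T_J'$. Therefore

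$$EN_{m+1}\le EN_m+c/m+EN_m/m,$$

which says that $u_{m+1}\le u_m$. If $m+1\in I$, then $N_{m+1}=N_m$ and $u_{m+1}=u_m\,m/(m+1)$. Thus $u_m$ is eventually at most the right side of (1.4). Since $E\|G_m-G_m'\|\le EN_m/m\le u_m$, lower semicontinuity and Fatou's lemma complete the proof. ∎

When $I$ is empty, $D$ has the law of the Bayesian bootstrap based on $T_1,\ldots,T_r$ (Blackwell and MacQueen (1973)). Generating a posterior from its predictive distributions is the viewpoint developed by Fong, Holmes and Walker (2023).

**Remark 1.1.** A posterior is determined only up to null sets of the marginal distribution of the data, and "almost every sample" refers to that distribution. The bounds below therefore hold with probability one under any sampling distribution dominated by the marginal. For other sampling distributions they are statements about a suitable version of the posterior.

## 2. Tilt-Lipschitz Priors for Complete Data Models

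For a bounded Borel function $g$, let $F^g(dx)=e^{g(x)}F(dx)/F(e^g)$. Call $\pi$ *tilt-Lipschitz with constant $c$* if

$$\pi\{F:F^g\in\mathcal A\}\le e^{c\operatorname{osc}g}\,\pi(\mathcal A) \tag{2.1}$$

for all such $g$ and all Borel sets $\mathcal A\subset\Theta$. In coin tossing a tilt is a shift of the log odds. If the log odds have a positive continuous prior density, (2.1) says that the logarithm of this density is Lipschitz with constant $c$.

Call $h:\Theta\to\mathbb R$ *smooth* if $h(F)=\Phi(F(f_1),\ldots,F(f_k))$, where $\Phi$ is continuously differentiable and the $f_j$ are bounded Borel functions. Let $\partial_gh(F)$ be the derivative of $h(F^{tg})$ at $t=0$. It is computed by the chain rule from

$$\partial_gF(f)=F(fg)-F(f)F(g).$$

In particular, if $h(F)=\prod_{j\le k}F(f_j)$ and $\psi=\prod_{j\le k}f_j(X_j)$, then

$$h(F)=E[\psi\mid F],\qquad \partial_gh(F)=E\Big[\psi\Big\{\sum_{j\le k}g(X_j)-kF(g)\Big\}\,\Big|\,F\Big]. \tag{2.2}$$

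We first show that a bound on the posterior means gives the prior a logarithmic derivative, although there is no dominating measure.

**Lemma 2.1.** *Suppose $\|M_n\|\le c$ almost surely for every $n$. Then there are signed measures $s_F$, measurable in $F$, with $s_F(\mathcal X)=0$ and $\|s_F\|\le c$, such that almost surely $M_n=E[s_F\mid X_1,\ldots,X_n]$ and $M_n\to s_F$ weakly. Moreover, for each $n\ge0$ and almost every $\boldsymbol x$,*

$$E_{\boldsymbol x}\Big\{\partial_gh(F)+h(F)\Big[s_F(g)+\sum_{i\le n}g(x_i)-nF(g)\Big]\Big\}=0 \tag{2.3}$$

*simultaneously for all smooth $h$ and all bounded Borel $g$.*

**Proof.** Given $X_1,\ldots,X_n$, both $P_{n+1}$ and $\delta_{X_{n+1}}$ have mean $P_n$. Hence $M_n=nP_n-\sum_{i\le n}\delta_{X_i}$ is a martingale. Apply bounded martingale convergence to $M_n(g)$ for $g$ in a countable dense subset $\mathcal C$ of $C(\mathcal X)$. This gives an almost sure weak limit $s$ of total mass zero, with $\|s\|\le c$ and $M_n=E[s\mid X_1,\ldots,X_n]$.

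We may choose each $P_n$ symmetric in its arguments. Then $s$ is unchanged by finite permutations of the observations. By the Hewitt-Savage law, applied conditionally on $F$, it is almost surely a function $s_F$ of $F$.

Now let $h(F)=\prod_{j\le k}F(f_j)$, $k\ge0$, and $\psi=\prod_{j\le k}f_j(X_{n+j})$. By (2.2), for almost every $\boldsymbol x$,

$$\begin{aligned}E_{\boldsymbol x}\Big\{\partial_gh+h\Big[\sum_{i\le n}g(x_i)-nF(g)\Big]\Big\}&=E_{\boldsymbol x}\Big\{\psi\Big[\sum_{i\le n+k}g(X_i)-(n+k)F(g)\Big]\Big\}\\&=-E_{\boldsymbol x}\{\psi M_{n+k}(g)\}\\&=-E_{\boldsymbol x}\{\psi s_F(g)\}=-E_{\boldsymbol x}\{h\,s_F(g)\}.\end{aligned}$$

One null set serves for all $k$ and all $f_j,g\in\mathcal C$. Outside it, the identity is preserved by bounded pointwise limits in each of these functions, so it holds for bounded Borel $f_j$ and $g$. Linearity gives (2.3) for polynomial $\Phi$. The general case follows because polynomials approximate $\Phi$ and its gradient uniformly on a cube. ∎

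**Theorem 2.1.** *For any prior $\pi$ and any $c\in[0,\infty)$, the following are equivalent.*

(i) *$W_n\le c/n$ for every $n\ge1$ and almost every sample.*

(ii) *$\|P_n-\hat F_n\|\le c/n$ for every $n\ge1$ and almost every sample.*

(iii) *$\pi$ is tilt-Lipschitz with constant $c$.*

*When they hold, for almost every sample,*

$$\|E_{\boldsymbol x}s_F\|\le nW_n\le E_{\boldsymbol x}\|s_F\|. \tag{2.4}$$

**Proof.** By (1.2), (i) implies (ii).

Assume (ii). Lemma 2.1 and Jensen's inequality give $E_{\boldsymbol x}\|M_m\|\le E_{\boldsymbol x}\|s_F\|$ for $m\ge n$. Apply Lemma 1.1 to $X_1,X_2,\ldots$ given $\boldsymbol x$, with $r=n$, $I$ empty and constant $E_{\boldsymbol x}\|s_F\|$. This proves the upper bound in (2.4), and hence (i). The lower bound is (1.2).

Next we derive (iii) from (ii). Let $h\ge0$ be smooth, and put $h_t(F)=h(F^{tg})$ and $u(t)=Eh_t(F)$. Each $h_t$ is smooth, because $F(e^{tg})$ is bounded away from zero. Since $(F^{\epsilon g})^{tg}=F^{(t+\epsilon)g}$, the case $n=0$ of (2.3) gives

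$$u'(t)=E\,\partial_gh_t(F)=-E\{h_t(F)s_F(g)\}\le c\,(\operatorname{osc}g)\,u(t).$$

Thus $Eh(F^g)\le e^{c\operatorname{osc}g}Eh(F)$. By the Stone-Weierstrass theorem this extends to all continuous $h\ge0$ on $\Theta$, and (2.1) follows.

Finally assume (iii). Take $h$ and $\psi$ as in (2.2), with indicator functions $f_j$, and define $u$ as before. Then $u(t)\le e^{c|t|\operatorname{osc}g}u(0)$ for all real $t$, so $|u'(0)|\le c\,(\operatorname{osc}g)\,u(0)$. By (2.2) this reads

$$|E\{\psi M_k(g)\}|\le c\,(\operatorname{osc}g)\,E\psi .$$

The inequality extends from indicators of rectangles to their finite disjoint unions, and by the monotone class theorem to all Borel subsets of $\mathcal X^k$. Hence $|M_k(g)|\le c\operatorname{osc}g$ almost surely. Letting $g$ range over the indicators of a countable generating algebra gives (ii). ∎

Condition (iii) concerns the prior alone, so the theorem applies when nothing explicit is known about the posterior. Examples are given in the remarks below.

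The construction of Brunner and Lo has two ingredients: exponential weights on the observations, and a gamma process carrying the remaining mass. The second ingredient is also forced, asymptotically, by their inequality. Let $U_n=\mathcal X\setminus\{X_1,\ldots,X_n\}$, let $K_n$ be the number of distinct values among $X_1,\ldots,X_n$, and let $\alpha_F$ be the restriction of $s_F$ to the complement of the atoms of $F$.

**Theorem 2.2.** *Let $\pi$ be tilt-Lipschitz with constant $c$, and let $f\ge0$ be a bounded Borel function. Then $\pi$-almost every $F_0$ is discrete, $\alpha_{F_0}$ is a nonnegative measure (possibly zero) of mass at most $c$, and with probability one under sampling from $F_0$,*

$$nW_n\to\|s_{F_0}\|,\qquad K_n/\log n\to\alpha_{F_0}(\mathcal X), \tag{2.5}$$

$$E_{\boldsymbol x}\exp\Big\{-n\int_{U_n}f\,dF\Big\}\to\exp\Big\{-\int\log(1+f)\,d\alpha_{F_0}\Big\}. \tag{2.6}$$

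The limit in (2.6) is the Laplace functional of a gamma process with shape $\alpha_{F_0}$.

**Proof.** Work under the joint law (1.1), under which $F$ is almost surely a function of the whole sequence. The first limit in (2.5) follows from (2.4), by lower semicontinuity on the left and martingale convergence on the right.

Since $EF(U_n)=EP_n(U_n)\le c/n$, we have $F(\bigcap_nU_n)=0$ almost surely. So $F$ is discrete, and $\bigcap_nU_n$ is the complement of its atoms. For bounded Borel $g$ put

$$a_n(g)=nP_n(g1_{U_n})=E_{\boldsymbol x}s_F(g1_{U_n}).$$

We use the following fact (Blackwell and Dubins (1962), Theorem 2): if uniformly bounded variables $V_n$ converge almost surely to a function $V$ of the sequence, then $E[V_n\mid X_1,\ldots,X_n]\to V$ almost surely. As $s_F(g1_{U_n})\to\alpha_F(g)$, two applications give

$$a_n(g)\to\alpha_F(g),\qquad E_{\boldsymbol x}|s_F(g1_{U_n})-a_n(g)|\to0\qquad\text{almost surely.} \tag{2.7}$$

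It follows that $\alpha_F\ge0$, and its mass is at most $\|s_F\|\le c$. The conditional probability that $X_{n+1}$ is a new value equals $a_n(1)/n$. Lévy's conditional Borel-Cantelli lemma now gives the second limit in (2.5).

For (2.6), let $\mu=nF(\cdot\cap U_n)$. For $0\le t\le1$ let

$$h=e^{-t\mu(f)},\qquad L_n(t)=E_{\boldsymbol x}h,\qquad g_t=f/(1+tf).$$

Apply (2.3) with $g=g_t1_{U_n}$. Here $\sum_ig(x_i)=0$, $nF(g)=\mu(g_t)$, and $\partial_gh=-th[\mu(fg_t)-\mu(f)F(g)]$. Since $g_t(1+tf)=f$, we obtain

$$-L_n'(t)=E_{\boldsymbol x}\{h\mu(f)\}=E_{\boldsymbol x}\{h\,s_F(g)\}+E_{\boldsymbol x}\{h\,t\mu(f)F(g)\}.$$

The last term lies between $0$ and $c\sup f/n$, because $0\le ht\mu(f)\le1$. By (2.7),

$$-L_n'(t)=a_n(g_t)L_n(t)+\rho_n(t),$$

where $\rho_n(t)$ is uniformly bounded and tends to zero almost surely for each $t$. By Fubini's theorem and dominated convergence, $\int_0^1|\rho_n(t)|dt\to0$ almost surely. Now $L_n(0)=1$, $a_n(g_t)\ge0$ and $\int_0^1g_t\,dt=\log(1+f)$. Solving the linear equation gives

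$$\big|L_n(1)-\exp\{-a_n(\log(1+f))\}\big|\le\int_0^1|\rho_n(t)|\,dt,$$

and (2.7) completes the proof. ∎

**Remark 2.1.** A Dirichlet process with shape $\alpha$ satisfies (ii) with $c=\alpha(\mathcal X)$, and (iii) is preserved by mixing. This recovers the bound of Brunner and Lo for a mixture with shapes $\alpha_\phi$. If the shapes are nonatomic, then $K_n/\log n\to\alpha_\phi(\mathcal X)$ almost surely (Korwar and Hollander (1973)). By (2.5), the best constant is then exactly $\operatorname{ess\,sup}_\phi\alpha_\phi(\mathcal X)$. For such mixtures, the boundedness condition of Freedman and Diaconis (1983) and Brunner and Lo is thus necessary for a bound of the form (i).

**Remark 2.2.** Consider a beta-neutral $(\alpha;\beta)$ prior on distributions on $[0,\infty)$, under the conditions for conjugacy in Hjort (1990). Its posterior mean has cumulative hazard $\int d(\alpha+n\hat F_n)/R$, where $R(t)=(\alpha+\beta+n\hat F_n)[t,\infty)$. Adding $\beta$ to the numerator increases the hazard and makes the product integral telescope, so $P_n[t,\infty)\ge R(t)/R(0)$. Hence $P_n\ge n\hat F_n/R(0)$, and (ii) holds with $c=(\alpha+\beta)[0,\infty)$. Mixtures of such priors with bounded total masses are therefore tilt-Lipschitz.

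Further examples follow directly from (2.1). Applying a fixed tilt to $F$ preserves the constant, since tilts commute. Giving the prior a density proportional to $e^{V(F)}$, where $|V(F^g)-V(F)|\le c'\operatorname{osc}g$, increases the constant by at most $c'$.

**Remark 2.3.** Let $F=\sum_{j\ge1}p_j\delta_{\xi_j}$ with $p_j\propto\exp(-4^j+2^j\eta_j)$. Here the $\eta_j$ are iid with density $e^{-|y|}/2$, and the $\xi_j$ are iid from a nonatomic law, independently of the $\eta_j$. After adding a constant to $g$ we have $|g|\le\frac12\operatorname{osc}g$. Given the $\xi_j$, tilting shifts $\eta_j$ by $2^{-j}g(\xi_j)$, which multiplies probabilities by at most $\exp\sum_j2^{-j}|g(\xi_j)|$. So this prior is tilt-Lipschitz with $c=1/2$.

It is singular to every mixture of Dirichlet processes. Indeed, it gives probability one to the event $\mathcal A$ that there are infinitely many atoms and the ranked weights satisfy $-4^{-j}\log p_{(j)}\to1$. Write a Dirichlet process as a normalized gamma process. On $\mathcal A$, only finitely many jumps $\gamma$ have $-\log\gamma\in\Lambda=\bigcup_j[2\cdot4^j,3\cdot4^j]$. There are three cases.

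- If the shape has a nonatomic part, such jumps have infinite Poisson intensity.
- If the shape has infinitely many atoms $a_i$, the corresponding jumps $\gamma_i$ are independent, and $-a_i\log\gamma_i$ converges in law to a standard exponential. Choosing $j$ with $1\le a_i4^j<4$ shows that $P\{-\log\gamma_i\in\Lambda\}$ stays away from zero. By the Borel-Cantelli lemma, infinitely many such jumps occur.
- Otherwise the process has finitely many atoms.

In each case $\mathcal A$ has probability zero.

## 3. Tilt-Lipschitz Priors for Right Censored Data Models

Let $\mathcal X=[0,\infty]$, let $T_1,T_2,\ldots\mid F$ be iid $F$, and write $S(t)=F(t,\infty]$. The censoring times $C_1,\ldots,C_n$ are independent of $(F,T_1,T_2,\ldots)$, so we may condition on them. The data $\boldsymbol x$ record $y_i=\min(T_i,C_i)$ and whether observation $i$ is uncensored ($T_i\le C_i$).

Relabel the observations so that $y_1\ge\cdots\ge y_n$, with censored observations first in case of ties. Put $\Gamma_i=Z_1+\cdots+Z_i$ and $\Gamma_0=0$. The censored data Bayesian bootstrap of Lo (1993) and the Kaplan-Meier estimator are then

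$$S_n(t)=\prod\frac{\Gamma_{i-1}}{\Gamma_i},\qquad\hat S_n(t)=\prod\Big(1-\frac1i\Big), \tag{3.1}$$

both products being over the uncensored $i$ with $y_i\le t$.

We reveal the lifetimes in the order of their new labels. The next lemma says that a censored lifetime is then nearly a random draw from the lifetimes to its right, in the spirit of the redistribution algorithm of Efron (1967). Let $G_m$ be the empirical distribution of $T_1,\ldots,T_m$.

**Lemma 3.1.** *Let $\pi$ be tilt-Lipschitz with constant $c$, and let $m\ge1$. If observation $m+1$ is censored, or if $m\ge n$, then almost surely*

$$\|\mathcal L\{T_{m+1}\mid\boldsymbol x,T_1,\ldots,T_m\}-G_m\|\le c/m.$$

**Proof.** For $m\ge n$ this is Theorem 2.1(ii). Otherwise put $A_i=(y_i,\infty]$ and $A=A_{m+1}$. The conditioning reveals $T_1,\ldots,T_m$, which all lie in $A$, and the uncensored $T_i$ with $i>m+1$, none of which lies in $A$. Let $\nu$ be the counting measure of these exact values, so that $\nu(\cdot\cap A)=mG_m$. Let $E_\nu$ be the complete data posterior expectation given these values. There are finitely many possible sets of revealed observations, so (2.3) holds for $E_\nu$ almost surely.

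The remaining information is that $T_i\in A_i$ for the censored $i\ge m+1$. Let $L=\prod F(A_i)$, the product being over the censored $i>m+1$. For Borel $B\subset A$, the conditional probability that $T_{m+1}\in B$ is

$$Q(B)=E_\nu\{F(B)L\}\big/E_\nu\{F(A)L\},$$

the denominator being almost surely positive.

Apply (2.3) to the pairs $(h,g)=(F(A)L,\,1_B)$ and $(F(B)L,\,1_A)$. Since $B\subset A\subset A_i$,

$$\partial_{1_B}F(A)=F(B)[1-F(A)]=\partial_{1_A}F(B),$$

$$F(A)\,\partial_{1_B}F(A_i)=F(A)F(B)[1-F(A_i)]=F(B)\,\partial_{1_A}F(A_i).$$

By the product rule, $\partial_gh$ is the same for the two pairs. So is $hF(g)$. Subtracting one identity from the other leaves

$$mE_\nu\{F(B)L\}-\nu(B)E_\nu\{F(A)L\}=E_\nu\big\{L\,s_F\big(F(A)1_B-F(B)1_A\big)\big\}.$$

The function $F(A)1_B-F(B)1_A$ takes only the values $F(A)-F(B)$, $-F(B)$ and $0$, so its oscillation is at most $F(A)$. The right side is therefore at most $cE_\nu\{F(A)L\}$ in absolute value. Hence $|mQ(B)-\nu(B)|\le c$ for every $B\subset A$. Both $Q$ and $G_m$ are carried by $A$, and the lemma follows. ∎

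**Theorem 3.1.** *Let $\pi$ be tilt-Lipschitz with constant $c$. For almost every $\boldsymbol x$ and every $\tau\le y_1$, the posterior and the censored data Bayesian bootstrap can be coupled so that*

$$E\sup_{B\subset[0,\tau]}|F(B)-F_n^*(B)|\le c\,\frac{\hat S_n(\tau-)}{r},\qquad r=\#\{i:y_i\ge\tau\}, \tag{3.2}$$

*where $F_n^*$ is the measure with distribution function $1-S_n$. In particular, the same bound holds for $E\sup_{t\le\tau}|S(t)-S_n(t)|$.*

**Proof.** Condition on $\boldsymbol x$ and $T_1,\ldots,T_r$, and let $I$ be the set of uncensored indices in $\{r+1,\ldots,n\}$. Lemma 3.1 verifies (1.3), and $\prod_{i\in I}(1-1/i)=\hat S_n(\tau-)$. By Lemma 1.1, it suffices to show that $\{D(t,\infty]:t\le\tau\}$ has the law of $\{S_n(t):t\le\tau\}$, for any values of $T_1,\ldots,T_r$ consistent with the data.

Take the $Z_i$ independent of the urn sequence, and put

$$D^{(m)}=\sum_{i\le m}Z_i\delta_{T_i'}\big/\Gamma_m .$$

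Let $S^{(m)}$ be the first product in (3.1) restricted to $i\le m$. We show by induction on $m=r,\ldots,n$ that the survival function of $D^{(m)}$ has the same law on $[0,\tau]$ as $S^{(m)}$.

Among the first $r$ lifetimes, those not exceeding $\tau$ are the uncensored ones equal to $\tau$, and they have the last labels. For $m=r$, both processes therefore equal $1$ before $\tau$ and $\Gamma_a/\Gamma_r$ at $\tau$, where $a=\#\{i\le r:T_i>\tau\}$.

Suppose $m+1$ is censored. Then $S^{(m+1)}=S^{(m)}$. Given $T_1',\ldots,T_m'$, the law of $D^{(m)}$ is Dirichlet, and the law of $D^{(m+1)}$ is the average of its posteriors given one observation. So the two laws are equal.

Suppose $m+1$ is uncensored. Then

$$D^{(m+1)}=VD^{(m)}+(1-V)\delta_{y_{m+1}},\qquad V=\Gamma_m/\Gamma_{m+1},$$

and $V$ is independent of $D^{(m)}$ and of $S^{(m)}$. Since $D^{(m)}$ is carried by $[y_{m+1},\infty]$, its survival function is unchanged before $y_{m+1}$ and multiplied by $V$ from $y_{m+1}$ on. The same operation turns $S^{(m)}$ into $S^{(m+1)}$.

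This completes the induction. Finally $S^{(n)}=S_n$, and $D$ has the law of $D^{(n)}$ because the sequence is a Pólya urn after time $n$. ∎

Without censoring, the right side of (3.2) is $c/n$. In general it is $O(1/n)$ when a fixed positive fraction of the sample is at risk at $\tau$. Thus the Gaussian limit of the censored data Bayesian bootstrap (Lo (1993), Theorem 5.1) carries over, under the same assumptions on the data, to every tilt-Lipschitz prior, whether or not it is neutral to the right. The horizon may also depend on the data: the coupling error on $[0,\tau_n]$ is $o(n^{-1/2})$ whenever $n^{1/2}\hat S_n(\tau_n-)/r\to0$.

**Remark 3.1.** The bound (3.2) cannot be improved by more than a factor $r/(r+c)$. Suppose no uncensored observation equals $\tau$, so that $F_n^*\{\tau\}=0$. Take a Dirichlet prior of total mass $c$ whose shape puts mass $c-\epsilon$ at $\tau$. By the product formula for the posterior mean (Susarla and Van Ryzin (1976)), as $\epsilon\to0$,

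$$E_{\boldsymbol x}F\{\tau\}\to\frac c{r+c}\prod_{i\in I}\Big(1-\frac1{i+c}\Big)\ge\frac{c\,\hat S_n(\tau-)}{r+c}.$$

**Remark 3.2.** The constant in Lemma 3.1 of Brunner and Lo (1996), as printed, involves only the masses of the shapes on $[0,\tau]$. The mass beyond $\tau$ cannot be omitted. Take uncensored data with $\hat S_n(\tau)\to S_0(\tau)\in(0,1)$, and a Dirichlet shape with mass $a$ on $[0,\tau]$ and mass $b$ beyond. Then

$$n[E_{\boldsymbol x}S(\tau)-\hat S_n(\tau)]\to b[1-S_0(\tau)]-aS_0(\tau),$$

which is unbounded in $b$. This is why total masses appear in Remark 2.2.

## 4. Arbitrary Priors and the Uniform Norm

We return to complete data, now on the real line and with an arbitrary prior. Identify measures with their distribution functions, and write $|\cdot|_\infty$ for the uniform norm. Put

$$e_n=\operatorname*{ess\,sup}_{\boldsymbol x}\,n|P_n-\hat F_n|_\infty,\qquad\bar e_n=n\sum_{m\ge n}\frac{e_m}{m(m+1)}.$$

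Thus $\bar e_n$ is a weighted average of $e_n,e_{n+1},\ldots$. The maximal coupling in Lemma 1.1 is now replaced by a quantile coupling.

**Lemma 4.1.** *For almost every $\boldsymbol x$, the posterior and the Bayesian bootstrap can be coupled so that*

$$E\exp\{\tfrac n2|F-D_n|_\infty\}\le2n\exp(\bar e_n).$$

**Proof.** Start two sequences from $\boldsymbol x$, with empirical distributions $\hat F_m$ and $G_m'$. At step $m+1$, apply the quantile functions of $P_m$ and of $G_m'$ to the same new uniform variable. The first sequence has the conditional law of the observations given $\boldsymbol x$, and the second is a Pólya urn. Their limiting empirical distributions are a coupling of $F$ and $D_n$.

Fix a half-line $A=(-\infty,t]$ or $(-\infty,t)$, and let $\Delta_m=m|\hat F_m(A)-G_m'(A)|$, so that $\Delta_n=0$. At step $m+1$ this quantity changes by at most one, and only if exactly one of the two new points falls in $A$. That event has conditional probability

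$$|P_m(A)-G_m'(A)|\le(\Delta_m+e_m)/m.$$

For $m\ge n$ put

$$\lambda_m=\log\frac{2m}{2m-n},\qquad\kappa_m=\frac{e^{\lambda_{m+1}}-1}m=\frac n{m(2m+2-n)}.$$

Then $\lambda_m-\lambda_{m+1}=-\log(1-\kappa_m)\ge\kappa_m$, and $\kappa_m\le n/[m(m+1)]$. Consequently

$$E\big[e^{\lambda_{m+1}\Delta_{m+1}}\mid\text{past}\big]\le e^{\lambda_{m+1}\Delta_m}\big[1+\kappa_m(\Delta_m+e_m)\big]\le\exp(\lambda_m\Delta_m+\kappa_me_m).$$

Iterating gives $E\exp(\lambda_m\Delta_m)\le\exp(\bar e_n)$. Since $\lambda_m\ge n/(2m)$, Fatou's lemma yields

$$E\exp\{\tfrac n2|F(A)-D_n(A)|\}\le\exp(\bar e_n).$$

The function $F$ is monotone and $D_n$ is constant between observations. Hence $|F-D_n|_\infty$ is attained on one of the at most $2n$ open or closed half-lines ending at an observation. Summing over these proves the lemma. ∎

Let $B$ be a Brownian bridge. Measure the error of the Gaussian approximation by

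$$d_n=\operatorname*{ess\,sup}_{\boldsymbol x}\ \inf E\,\big|n^{1/2}(F-\hat F_n)-B\circ\hat F_n\big|_\infty,$$

where the infimum is over couplings of $\mathcal L\{F\mid\boldsymbol x\}$ and $\mathcal L\{B\}$.

**Theorem 4.1.** *There is a universal constant $K$ such that, for every prior and every $n\ge2$,*

$$e_n\le n^{1/2}d_n\le2\bar e_n+K\log n. \tag{4.1}$$

*Hence $d_n\to0$ if and only if $e_n=o(n^{1/2})$, and $d_n=O(n^{-1/2}\log n)$ if and only if $e_n=O(\log n)$.*

**Proof.** The lower bound is Jensen's inequality, since $B$ has mean zero. By Lemma 4.1 and Jensen's inequality,

$$nE|F-D_n|_\infty\le2\bar e_n+2\log(2n). \tag{4.2}$$

Theorem 2 of Ray and van der Vaart (2021), with zero base measure, states that for $n\ge2$ and any real $x_1,\ldots,x_n$, one can couple $D_n$ and $B$ so that

$$P\big\{|n^{1/2}(D_n-\hat F_n)-B\circ\hat F_n|_\infty\ge n^{-1/2}(k_1\log n+u)\big\}\le k_2e^{-k_3u}\qquad(u>0),$$

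with universal positive constants $k_1,k_2,k_3$. Integrate this bound over $u$ and join the two couplings along $D_n$. This gives (4.1). For the last assertions, note that $e_n=o(n^{1/2})$ implies $\bar e_n=o(n^{1/2})$, and $e_n=O(\log n)$ implies $\bar e_n=O(\log n)$. ∎

Theorem 4.1 identifies all priors that attain, in the sense of $d_n$, the rate $n^{-1/2}\log n$ known for a Dirichlet prior. They include every tilt-Lipschitz prior.

**Remark 4.1.** The term $2\log(2n)$ in (4.2) cannot be replaced by a constant, so the equivalence of (i) and (ii) in Theorem 2.1 fails for the uniform norm. Let $(q_j)_{j\ge1}$ be Dirichlet with shape $(2^{-j})$, let the $V_j$ be independent uniform variables, and put

$$F\{2j-1\}=q_jV_j,\qquad F\{2j\}=q_j(1-V_j).$$

At even integers the distribution functions $P_n$ and $\hat F_n$ differ by at most $1/n$. If block $j$ contains $N$ observations, $k$ of them at $2j-1$, then $|NE_{\boldsymbol x}V_j-k|=|N-2k|/(N+2)\le1$. It follows that $e_n\le2$.

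Now let $n$ be even and $\boldsymbol x=(1,\ldots,n)$, a sample of positive probability. The largest atom of $nD_n$ is $\log n+O_P(1)$. Under the posterior, $q_j$ is proportional to $\zeta_j+\gamma_j$, where $\sum_j\gamma_j$ is standard exponential, and $\zeta_j$ is gamma$(2)$ for $j\le n/2$ and zero otherwise. The normalizing sum is gamma$(n+1)$. For $j\le n/2$ the variable $V_j$ is beta$(2,2)$, and $1/v\ge2-v$ gives

$$P\{\zeta_jV_j>u\}=\int_0^16(1-v)(v+u)e^{-u/v}dv\le6(1+u)u^{-2}e^{-u}.$$

The same bound holds for $\zeta_j(1-V_j)$. By a union bound, the largest atom of $nF$ is at most $\log n-\frac12\log\log n+O_P(1)$. The largest atoms of $F$ and $D_n$ differ by at most $2|F-D_n|_\infty$. Hence $n|F-D_n|_\infty\to\infty$ in probability under any choice of couplings.

## 5. Concluding Remarks

Uniformity in the data is what allows the posterior mean to control the whole posterior, because the couplings use the posterior means along continuations of the sample. It is also a real restriction. Tilt-Lipschitz priors are carried by discrete distributions, and Theorem 4.1 does not characterize priors whose Gaussian limit holds only along samples from particular true distributions.

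We have not found the exact order of the additive term in (4.2), which is unbounded and at most logarithmic. Nor have we treated interval censoring, since the proof of Lemma 3.1 uses the fact that right censoring sets are nested.
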